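\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
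\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Perturbation-based inference without mixing]{Perturbation-based inference without mixing: Learning sparse high-dimensional effective models from one trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of a stochastic differential equation from one trajectory of a weak perturbation of it, such as the slow component of a multiscale system. Long-time convergence results for this problem have relied on ergodicity or mixing of the data. We remove these hypotheses. First, we show that a compact family of two or more non-explosive elliptic diffusions admits a procedure which converges under all weak perturbations, uniform in time and locally uniform in space, if and only if every member is recurrent. Our main result is quantitative. It concerns $d$-dimensional models whose coefficients are sparse algebraic or trigonometric polynomials of bounded degree and size, and whose possibly degenerate noise satisfies a uniform condition of H\"ormander type. If a perturbation with conditional weak error $\eps$ is sampled at step $h$ and remains in a fixed box up to time $T$, then linear programming recovers drift and diffusion coefficients with error $\mathcal{O}(\eps+h^2+\sqrt{\log(2d)/T})$ with high probability. The constant does not depend on $d$. The data need not be Markovian, stationary, or mixing, $\eps$ need not be known, and no rank condition is assumed. The first and last error terms are optimal. We apply the result to networks with coloured noise and with two-scale potentials.
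\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A system with several time scales is often described by an effective stochastic differential equation (SDE) for its $d$ resolved variables,
\begin{equation}
  dX=f(X;\theta)\,dt+g(X;\theta)\,dW\;,\label{eq:sde}
\end{equation}
whose parameter $\theta$ has to be determined from a time series. The series then comes from a process $X^\eps$ which is close to $X$ only in law. This mismatch is enough to bias the maximum likelihood estimator, however small the scale parameter $\eps$ may be \cite{PS,PPS}. Krumscheid \cite{K} proposed to treat it as a question of numerical stability. An estimator $\Lambda_T$, based on a record of length $T$, is called convergent if $\Lambda_T(X^\eps)$ approaches $\theta$ when first $T\to\infty$ and then $\eps\to0$, whatever the mechanism behind the weak convergence of $X^\eps$. Building on \cite{KKP}, he obtained a convergent procedure from Dynkin's formula, which is linear in the coefficients of \eqref{eq:sde}.

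For a single trajectory, the analysis in \cite{K} rests on two hypotheses. The observations have to form a stationary, geometrically mixing Markov process, and a matrix of expectations under the unknown model has to have full rank. The sampling error is then of order $N^{-2/(d+4)}$ in the number $N$ of observations, with a constant that may depend on $\eps$ and on the sampling step. Verifying the mixing condition is the first open problem listed in \cite{K}. Later methods for multiscale data use filtering \cite{AGPSZ}, eigenfunctions \cite{APZ}, or the invariant law \cite{BKP,BHKZ}, and their analysis also goes through ergodic averages. This is a serious restriction. Coarse-graining is most needed for large or metastable systems, whose mixing time may far exceed the length of any available record.

We show that mixing can be dispensed with, and we do so at two levels. The first is qualitative. For compact families of at least two non-explosive elliptic models, and for perturbations which are uniform in time and locally uniform in space, Theorem~\ref{thm:rec} states that a convergent procedure exists if and only if all the models are recurrent. This is a condition on the effective models alone. The observed process may be transient for every $\eps>0$.

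The second level is our main result, Theorem~\ref{thm:main}. Suppose that each entry of the drift and of the diffusion matrix is an algebraic or trigonometric polynomial of bounded degree and size, with boundedly many terms. It is not known which terms occur. Suppose also that the noise reaches every coordinate through a bounded number of brackets, with uniform constants, and that the data remain in a fixed box, which is automatic on the torus. Then, from one trajectory with conditional weak error $\eps$, sampled at step $h$ and started anywhere in the box, a polynomial-time procedure recovers all coefficients with probability at least $1-\alpha$ up to the error
\begin{equation}
  C\biggl(\eps+h^2+\sqrt{\frac{\log(2d/\alpha)}{T}}\biggr)\;.\label{eq:intro:rate}
\end{equation}
The constant $C$ does not depend on $d$. For fixed degree and bracket length it is polynomial in the remaining bounds, including the inverse noise strength, although with a large exponent. Thus a record of length proportional to $\log d$ suffices to learn a nonlinear, non-reversible, hypoelliptic model to a fixed accuracy, once $\eps$ and $h$ are below thresholds that are independent of $d$. The first and third terms in \eqref{eq:intro:rate} cannot be improved in their dependence on $\eps$, $d$, and $T$.

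The central step is a proof of the rank condition. Long before a trajectory has mixed, its empirical measure almost satisfies the stationary Fokker--Planck equation when tested against polynomials of low degree. We show by a deterministic argument that every measure with this property makes the estimating equations stably invertible on sparse polynomials. The argument uses the product rule and the Cauchy--Schwarz inequality, and needs no estimate on transition densities.

Several ingredients have precedents in work on unperturbed data. Estimation under recurrence is studied in \cite{BP,LL}. Sparse drift estimation for stationary ergodic diffusions is treated in \cite{BIM,GM,CMP}, and sparse recovery from many random initial conditions in \cite{STW}. Weak-form and instrumental variable estimators for SDEs appear in \cite{EH,RBD}. Learning without mixing is known for linear systems \cite{SMTJR}, for discrete-time analytic systems with random excitation \cite{MGDL}, and for Glauber dynamics \cite{BGS,GaMo}. Approximately stationary measures of discrete Markov chains are exploited in \cite{LMRRW,JLMV}. Our way of propagating smallness through brackets is modelled on Norris' lemma \cite{N}, and ordering monomials by their variables is related to the use of maximal monomials in \cite{KM}. The linear program is a variant of those in \cite{CT,GT}, and the passage from a null space property to an error bound is standard \cite{FR}. To our knowledge, a bound like \eqref{eq:intro:rate} for nonlinear diffusions, without ergodicity or a design condition, is new even for $\eps=0$.

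Section~\ref{sec:framework} sets up the framework for one trajectory and proves the recurrence criterion. The estimation procedure is described in Section~\ref{sec:estimator} and analysed in Section~\ref{sec:analysis}. Section~\ref{sec:appl} verifies its hypotheses for multiscale networks, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Inference Framework for a Single Trajectory}
\label{sec:framework}

In this section $\Theta$ is a compact metric space with at least two points. It may be infinite-dimensional. The coefficients of \eqref{eq:sde} are jointly continuous on $\R^d\times\Theta$ and locally Lipschitz in $x$. We assume that solutions do not explode, that $a=gg^T/2$ is positive definite everywhere, and that different parameters have different generators
\begin{equation*}
  \LL_\theta=f(\cdot\,;\theta)\cdot\nabla+a(\cdot\,;\theta):\nabla\nabla\;.
\end{equation*}
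Let $P^\theta_x$ be the law of the solution started at $x$, and let $P^\theta_\pi=\int P^\theta_x\,\pi(dx)$. We write $Q(\Psi)$ for the integral of $\Psi$ with respect to a measure $Q$. The following facts are standard \cite{SV,Pi}.
\begin{enumerate}
\item[(D1)] The map $x\mapsto P^\theta_x$ is weakly continuous, and on a finite time interval $P^\theta_x$ charges every neighbourhood of every continuous path starting at $x$.
\item[(D2)] For $t>0$ the law of $X(t)$ is equivalent to Lebesgue measure, and $x\mapsto\E_x\varphi(X(t))$ is continuous for bounded measurable $\varphi$.
\item[(D3)] Either the model is \emph{recurrent}, so that from every starting point it almost surely visits every ball at arbitrarily late times, or it is \emph{transient}, so that from every starting point $\abs{X(t)}\to\infty$ almost surely.
\end{enumerate}

Weak convergence on bounded time intervals says nothing about the late part of a long record. We therefore require it to hold whenever the clock is restarted. Fix $x_0\in\R^d$.

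\begin{definition}[Uniform weak perturbations]
\label{def:uniform}
Let $X^\eps$, $\eps>0$, be continuous processes with $X^\eps(0)=x_0$, adapted to filtrations $(\FF^\eps_t)$. They form a \emph{uniform weak perturbation} of the model $\theta$ if
\begin{equation*}
  \lim_{\eps\to0}\,\sup_{k\in\N_0}\,\esssup\,1_{\{X^\eps(k)\in K\}}
  \Bigl\lvert\E\bigl(\Psi(X^\eps(k+\cdot))\,\big\vert\,\FF^\eps_k\bigr)-P^\theta_{X^\eps(k)}(\Psi)\Bigr\rvert=0
\end{equation*}
for every compact $K\subset\R^d$, every $S>0$, and every bounded continuous $\Psi$ on $C([0,S],\R^d)$.
\end{definition}

For example, let $X^\eps$ be the slow part of a time-homogeneous Markov process. Then the condition holds as soon as $X^\eps$ converges weakly to $P^\theta_x$ whenever its initial value tends to $x$, regardless of the initial values of the hidden variables. No information on long-time behaviour is involved.

\begin{definition}[Convergence]
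\label{def:conv}
A family of measurable maps $\Lambda_T\colon C([0,T],\R^d)\to\Theta$ is \emph{convergent} if
\begin{equation*}
  \lim_{\eps\to0}\limsup_{T\to\infty}\PP\bigl(\dist(\Lambda_T(X^\eps),\theta)\ge\eta\bigr)=0
\end{equation*}
for all $\eta>0$, all $\theta\in\Theta$, and all uniform weak perturbations of $\theta$.
\end{definition}

This is the concept of \cite{K}, except that we take an upper limit in $T$, since the data need not be stationary.

\begin{theorem}
\label{thm:rec}
Under the assumptions of this section, a convergent procedure exists if and only if every $\theta\in\Theta$ is recurrent. In that case it can be chosen so that
\begin{equation}
  \lim_{S\to\infty}\limsup_{\eps\to0}\PP\bigl(\dist(\Lambda_T(X^\eps),\theta)\ge\eta\text{ for some }T\ge S\bigr)=0\label{eq:strong}
\end{equation}
for all $\eta$, $\theta$, and $X^\eps$ as in Definition~\ref{def:conv}.
\end{theorem}

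\begin{proof}
\emph{Construction of the procedure.} Let $U$ be the open unit ball, and let $k_1<k_2<\dots$ be the integer times at which the observed path lies in $U$, with $k_j=\infty$ if there are fewer than $j$ of them. Let $Q_N$ be the empirical measure of the first $N$ segments $X^\eps(k_j+\cdot)\in C([0,2],\R^d)$, and let $\pi_N$ be the empirical measure of their starting points.

Choose a countable set $\mathcal{C}\subset C_c^\infty(\R^d)$ such that every test function is a $C^2$ limit of elements of $\mathcal{C}$ supported in a common compact set. Enumerate by $r\in\N$ the triples $(\psi,\phi,\tau)$ with $\psi,\phi\in\mathcal{C}$ and $1/\tau\in\N$, and put
\begin{equation*}
  \Psi_{r,\vartheta}(\omega)=c_r\,\psi(\omega(1))\Bigl(\phi(\omega(1+\tau))-\phi(\omega(1))-\int_1^{1+\tau}\LL_\vartheta\phi(\omega(v))\,dv\Bigr)\;,
\end{equation*}
where $c_r>0$ is such that $\abs{\Psi_{r,\vartheta}}\le2^{-r}$ for all $\vartheta$. The map $\vartheta\mapsto\Psi_{r,\vartheta}$ is continuous for the supremum norm. Hence $J(Q,\vartheta)=\sum_r\abs{Q(\Psi_{r,\vartheta})}$ is jointly continuous in the probability measure $Q$ and in $\vartheta$. Let $N(T)$ be the number of $j$ with $k_j\le T-2$, and let $\Lambda_T$ be a measurably chosen minimiser of $J(Q_{N(T)},\cdot)$. If $N(T)=0$, we give it a fixed value.

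\emph{Sufficiency.} Dynkin's formula gives $J(P^\theta_\pi,\theta)=0$ for every $\pi$. Conversely, suppose that $J(P^\theta_\pi,\vartheta)=0$. Dividing by $c_r\tau$ and letting $\tau\to0$, we find that $\psi\cdot(\LL_\theta-\LL_\vartheta)\phi$ has zero mean under the law of $X(1)$ for all $\psi,\phi\in\mathcal{C}$. By (D2) the generators agree, so $\vartheta=\theta$. By compactness there is thus a $\beta>0$ such that $J(P^\theta_\pi,\vartheta)\ge3\beta$ whenever $\pi$ is supported in $\overline U$ and $\dist(\vartheta,\theta)\ge\eta$.

It follows that every minimiser of $J(Q_N,\cdot)$ is at distance less than $\eta$ from $\theta$, provided that $J(Q_N,\cdot)$ and $J(P^\theta_{\pi_N},\cdot)$ differ by at most $\beta$. Truncating the sum over $r$ and using a finite net in $\Theta$, we see that this holds if
\begin{equation}
  \abs{Q_N(\Psi)-P^\theta_{\pi_N}(\Psi)}\le2\beta'\label{eq:finite}
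\end{equation}
for a suitable $\beta'>0$ and finitely many bounded continuous $\Psi$, none of which depend on $\eps$ or $N$.

For one such $\Psi$, let $\xi_j$ be the difference between $\Psi(X^\eps(k_j+\cdot))$ and its conditional expectation given $\FF^\eps_{k_j}$, with $\xi_j=0$ if $k_j=\infty$. For small $\eps$, Definition~\ref{def:uniform} bounds the left-hand side of \eqref{eq:finite} by $\beta'+\abs{N^{-1}\sum_{j\le N}\xi_j}$ whenever $k_N<\infty$. Since $k_{j+2}\ge k_j+2$, the $\xi_j$ with even indices form a bounded martingale difference sequence, and so do those with odd indices. By the Azuma--Hoeffding inequality, the probability that $\abs{N^{-1}\sum_{j\le N}\xi_j}>\beta'$ for some $N\ge N_0$ tends to zero as $N_0\to\infty$, uniformly in $\eps$.

It remains to ensure that $N(S)\ge N_0$. The function $(t,x)\mapsto P^\theta_x(X(t)\in U)$ is positive and lower semicontinuous, hence bounded below on $[1,2]\times\overline U$. By recurrence and the conditional Borel--Cantelli lemma, $X$ lies in $U$ at infinitely many integer times. As $\{N(S)\ge N_0\}$ is an open set of paths,
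\begin{equation*}
  \liminf_{\eps\to0}\PP\bigl(N(S)\ge N_0\bigr)\ge P^\theta_{x_0}\bigl(N(S)\ge N_0\bigr)\longrightarrow1\quad\text{as }S\to\infty\;.
\end{equation*}
This proves \eqref{eq:strong}, which implies convergence.

\emph{Necessity.} Let $\theta$ be transient, let $\theta'\ne\theta$, and suppose that $\Lambda_T$ is convergent. The model $\theta$ is a uniform weak perturbation of itself. Hence $\Lambda_T\to\theta$ in probability under $P^\theta_{x_0}$, and also under every law on $C([0,\infty),\R^d)$ which is absolutely continuous with respect to $P^\theta_{x_0}$. We obtain a contradiction by constructing a uniform weak perturbation of $\theta'$ with such laws.

For $0<\eps<1$ let $K_\eps=\{\abs{x}\le1/\eps\}$. Define laws on $C([0,1],\R^d)$ by $Q^\eps_x=P^\theta_x$ for $x\notin K_\eps$, and by
\begin{equation*}
  Q^\eps_x=\eps P^\theta_x+(1-\eps)\int P^\theta_x\Bigl(\,\cdot\,\Big\vert\,\sup_{t\le1}\abs{X(t)-\omega(t)}<\eps\Bigr)P^{\theta'}_x(d\omega)\quad\text{for }x\in K_\eps\;.
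\end{equation*}
The conditioning is possible by (D1), and $Q^\eps_x\ll P^\theta_x$. Generate $X^\eps$ on successive unit intervals from this kernel. For $x\in K_\eps$ the Prokhorov distance between $Q^\eps_x$ and $P^{\theta'}_x$ is at most $\eps$. Thus $Q^\eps_{x_\eps}$ converges weakly to $P^{\theta'}_x$ whenever $x_\eps\to x$, and by induction the same is true over any finite number of unit intervals. By the Markov property at integer times, $X^\eps$ is a uniform weak perturbation of $\theta'$.

Let $\varphi(y)=P^\theta_y(X(k)\notin K_\eps\text{ for all }k\in\N_0)$. Under $\theta$, transience gives $\E_x\varphi(X(k))\to1$ as $k\to\infty$. By (D2), $\varphi$ is not almost everywhere zero, and $\E_x\varphi(X(1))\ge p$ on $K_\eps$ for some $p>0$. Consequently each integer-time visit of $X^\eps$ to $K_\eps$ is the last one with conditional probability at least $\eps p$, and there are almost surely finitely many visits. On the event that there is no visit from time $k$ on, the law of $X^\eps$ agrees with that of the process which uses $Q^\eps$ for $k$ steps and follows $\theta$ afterwards. The latter law is absolutely continuous with respect to $P^\theta_{x_0}$. Letting $k\to\infty$ shows that the law of $X^\eps$ is so too.
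\end{proof}

\begin{remark}
Consider Brownian motion in an unknown smooth, compactly supported potential, taken from a family as above. A convergent procedure exists for $d\le2$, although there is no invariant probability measure, and none exists for $d\ge3$. Consistency alone is a weaker requirement. For $dX=\theta\,dt+dW$ with $\theta\in[0,1]$, the estimator $X(T)/T$ is consistent, but no procedure is convergent in the sense of Definition~\ref{def:conv}.
\end{remark}

\section{An Inference Technique for High-Dimensional Diffusion Processes}
\label{sec:estimator}

Theorem~\ref{thm:rec} shows that what matters is the time spent in a bounded region. Its proof uses compactness and ellipticity, however, and gives neither a rate nor an efficient algorithm. From now on we drop the assumptions of Section~\ref{sec:framework} and consider polynomial models with possibly degenerate noise.

\subsection{Admissible functions}
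The state space is $\TT^{d_1}\times\R^{d_2}$, where $\TT=\R/2\pi\mathbb{Z}$ and $d=d_1+d_2$. Fix $R\ge1$, with $R=1$ if $d_2=0$, and let
\begin{equation*}
  K=\TT^{d_1}\times[-R,R]^{d_2}\;.
\end{equation*}
The basis functions of degree $j\ge1$ are $\cos jx_i$ and $\sin jx_i$ for a periodic coordinate, and $(x_i/R)^j$ for a real coordinate. The constant $1$ has degree zero. A \emph{monomial} $\psi$ is a product with one basis function for each coordinate. Its degree is the sum of the degrees of its factors, and $\#\psi$ is the number of non-constant factors. Let $\Mon_k$ be the set of monomials of degree at most $k$, which has at most $(2d+1)^k$ elements, and let $\Pol_k$ be its linear span. For $F=\sum c_\psi\psi$ we put $\norm{F}=\sum\abs{c_\psi}$. The product formulas for sine and cosine give
\begin{equation}
  \sup_K\abs{F}\le\norm{F}\;,\qquad\norm{FH}\le\norm{F}\,\norm{H}\;,\qquad\sum_{i=1}^d\norm{\partial_iF}\le k\norm{F}\quad(F\in\Pol_k)\;.\label{eq:norm}
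\end{equation}
None of these inequalities involves $d$.

The unknown model has the generator
\begin{equation*}
  \LL=\sum_if_i\partial_i+\sum_{i,j}a_{ij}\partial_i\partial_j\;,\qquad f_i,a_{ij}\in\Pol_m\;,
\end{equation*}
where $a$ is symmetric and positive semidefinite on $K$. With $\Gamma(F,H)=\sum a_{ij}\partial_iF\partial_jH$, the product rule reads
\begin{equation}
  \LL(FH)=F\LL H+H\LL F+2\Gamma(F,H)\;.\label{eq:product}
\end{equation}
The coefficients are determined by the action of $\LL$ on $\Pol_2$. Indeed, let $I_i$ consist of the pair $(x_i/R,R)$ if $x_i$ is real, and of the pairs $(\sin x_i,\cos x_i)$ and $(\cos x_i,-\sin x_i)$ if it is periodic. Summing over $(u,v)\in I_i$ we have $\sum v\,\partial_iu=1$ and $\sum v\,\partial_i^2u=0$, so that
\begin{equation}
  f_i=\sum_{(u,v)\in I_i}v\,\LL u\;,\qquad
  a_{ij}=\frac12\sum_{(u,v)\in I_i}\sum_{(\tilde u,\tilde v)\in I_j}v\tilde v\bigl(\LL(u\tilde u)-u\LL\tilde u-\tilde u\LL u\bigr)\;.\label{eq:recover}
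\end{equation}
It therefore suffices to estimate $\LL\phi\in\Pol_n$ for $\phi\in\Mon_2$, where $n:=m+2$.

\subsection{Fully discretized estimation procedure}
We write $Y$ for the observed process, which is sampled at the multiples of $h$ in $[0,T]$. Choose a window length $\tau\le1$ such that $\tau/h$ and $N=T/\tau$ are integers, and let $t_k=k\tau$. For a function $q$ of time, let $Q_k[q]$ be the trapezoidal approximation with step $h$ of its average over $[t_k,t_{k+1}]$. Define the bilinear forms
\begin{equation*}
  A(\psi,F)=\frac1N\sum_{k=0}^{N-1}\psi(Y_{t_k})\,Q_k[F(Y)]\;,\qquad
  b(\psi,\phi)=\frac1N\sum_{k=0}^{N-1}\psi(Y_{t_k})\,\frac{\phi(Y_{t_{k+1}})-\phi(Y_{t_k})}{\tau}\;.
\end{equation*}
Dynkin's formula suggests that $A(\psi,\LL\phi)\approx b(\psi,\phi)$. These are the estimating equations of \cite{K}, with multiplication by $\psi$ in place of conditioning on a trial point. There are far more unknowns than windows, so a penalty is needed. We use
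\begin{equation*}
  \norm{F}_*=\sum_\psi w^{\#\psi}\abs{c_\psi}\;,\qquad w=5n\;,
\end{equation*}
which charges more for terms that couple more coordinates. For each non-constant $\phi\in\Mon_2$, let
\begin{equation}
  \hat\LL\phi\in\argmin_{F\in\Pol_n}\Bigl\{\max_{\psi\in\Mon_n}\abs{A(\psi,F)-b(\psi,\phi)}+\tau\norm{F}_*\Bigr\}\;.\label{eq:lp}
\end{equation}
Put $\hat\LL1=0$, extend $\hat\LL$ linearly to $\Pol_2$, and define $\hat f_i$ and $\hat a_{ij}$ by \eqref{eq:recover} with $\hat\LL$ in place of $\LL$.

The procedure consists of at most $(2d+1)^2$ linear programs, each with $\mathcal{O}((2d+1)^n)$ variables and constraints. For fixed $m$ it runs in polynomial time. It uses $m$, $R$, and $\tau$, but not $\eps$.

\section{Error Analysis for the Estimation Procedure}
\label{sec:analysis}

\subsection{Setting and assumptions}
To keep the notation short, one integer $m\ge1$ bounds all degrees and lengths, and one number $B\ge\max(2,R)$ bounds all sizes.

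\begin{assumption}[Sparse coefficients]
\label{ass:sparse}
Each $f_i$ and each $a_{ij}$ belongs to $\Pol_m$ and has norm at most $B$. After removing at most $B$ of its terms, the remainder has norm at most $\eta$.
\end{assumption}

Exactly sparse models have $\eta=0$, while $\eta>0$ allows for summable long-range interactions. One coordinate may influence any number of others.

We call $V=\sum v_i\partial_i$ a \emph{noise field} if $v_i\in\Pol_m$ and $\norm{v_i}\le B$ for all $i$, and if $vv^T\le Ba$ on $K$ in the sense of symmetric matrices. A \emph{word} is a composition of at most $m$ operators, each of which is $\LL$ or a noise field.

\begin{assumption}[Uniform bracket condition]
\label{ass:bracket}
For each $i$ there are finitely many words $\mathcal{W}_l$ and weights $\lambda_l\ge0$ with $\sum_l\lambda_l\le B$, such that $\abs{\partial_iF}\le\sum_l\lambda_l\abs{\mathcal{W}_lF}$ on $K$ for every polynomial $F$.
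\end{assumption}

\begin{remark}
\label{rem:examples}
The following models satisfy Assumption~\ref{ass:bracket} for suitable $m$ and $B$. In the first three these do not depend on $d$.
\begin{enumerate}
\item[(a)] \emph{Elliptic models.} If $a\ge B^{-1}I$ on $K$, then each $\partial_i$ is a noise field.
\item[(b)] \emph{Underdamped Langevin dynamics.} Let $\LL=\sum_i(p_i\partial_{q_i}+(F_i(q)-\gamma_ip_i)\partial_{p_i}+\sigma_i^2\partial_{p_i}^2)$, with $\gamma_i$ bounded and $\sigma_i$ bounded away from zero. Then $\partial_{p_i}$ is a noise field and $\partial_{q_i}=\partial_{p_i}\LL-\LL\partial_{p_i}+\gamma_i\partial_{p_i}$.
\item[(c)] \emph{The Lorenz 96 model.} Let $f_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+\mathrm{const}$ on a ring of $d\ge4$ sites, with independent unit noises at some sites. Then $\partial_{i+2}=-[\partial_{i+1},[\partial_i,\LL]]$. It suffices that pairs of adjacent noisy sites occur with bounded gaps.
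\item[(d)] \emph{H\"ormander's condition.} Let $\LL=V_0+\sum_{j=1}^rV_j^2$ with polynomial vector fields whose Lie algebra spans the tangent space at every point of $K$. Then $V_1,\dots,V_r$ are noise fields and $V_0=\LL-\sum V_j^2$, so every bracket is a linear combination of words. By compactness, finitely many brackets dominate all $\partial_i$ on $K$.
\end{enumerate}
\end{remark}

We measure a perturbation by its defect in Dynkin's formula. A stopping time accounts for the unbounded coordinates.

\begin{definition}[Size of a perturbation]
\label{def:size}
Let $Y$ be right-continuous and adapted to $(\FF_t)$, and let $\zeta$ be a stopping time such that $Y_{t\wedge\zeta}\in K$ for all $t\ge0$. For a polynomial $F$ put
\begin{equation*}
  M^F_t=F(Y_{t\wedge\zeta})-\int_0^{t\wedge\zeta}\LL F(Y_v)\,dv\;.
\end{equation*}
We call $(Y,\zeta)$ a \emph{perturbation of $\LL$ of size $\eps$ and order $D$} if, almost surely,
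\begin{equation}
  \bigl\lvert\E\bigl(M^\phi_{t+u}-M^\phi_t\,\big\vert\,\FF_t\bigr)\bigr\rvert\le\eps\qquad\text{for each }t\ge0,\ u\in[0,1],\ \phi\in\Mon_D\;.\label{eq:size}
\end{equation}
\end{definition}

\begin{remark}
On the torus one takes $\zeta=\infty$. Suppose there that $\abs{\E(\phi(Y_{t+u})\,\vert\,\FF_t)-e^{u\LL}\phi(Y_t)}\le\eps$ for $\phi\in\Mon_{D+m}$ and $u\le1$. This is the weak error bound used in \cite{K}, imposed at every starting time. Applying it to $\phi$ and to $\LL\phi$ gives \eqref{eq:size} with $(1+2BD^2)\eps$ in place of $\eps$. Each test function in \eqref{eq:size} involves at most $D$ coordinates, so the laws of the full vectors $Y$ and $X$ need not be close.
\end{remark}

\subsection{Convergence rates}
The following is our main result.

\begin{theorem}
\label{thm:main}
For every $m$ there are constants $D$ and $c$, depending only on $m$, with the following property. Let $\LL$ satisfy Assumptions~\ref{ass:sparse} and~\ref{ass:bracket}, let $(Y,\zeta)$ be a perturbation of $\LL$ of size $\eps$ and order $D$, and let $\tau\le B^{-c}$. Then for every $\alpha\in(0,1)$, outside an event of probability at most $\alpha$, we have on $\{\zeta\ge T\}$ that
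\begin{equation}
  \max_i\norm{\hat f_i-f_i}+\max_{i,j}\norm{\hat a_{ij}-a_{ij}}
  \le\frac{B^c}{\tau^2}\biggl(\eps+h^2+\sqrt{\frac{\log(2d/\alpha)}{T}}\biggr)+cR^2\eta\;.\label{eq:main}
\end{equation}
\end{theorem}

For $\eta=0$ and $\tau$ of order $B^{-c}$ this is \eqref{eq:intro:rate}. If all non-zero coefficients exceed twice the right-hand side of \eqref{eq:main} in modulus, then thresholding at that right-hand side identifies exactly which terms are present. In particular, it recovers the interaction graph.

\begin{remark}
On the torus, let $a=\sigma I$ with $\sigma$ small, so that $B$ is of order $1/\sigma$. For a fixed accuracy, the required values of $T/\log(2d)$, $1/h$, and $1/\eps$ are polynomial in $1/\sigma$. In a potential with several wells, the time between transitions is exponential in $1/\sigma$. The model can thus be learned before a transition has been seen. This is possible because the fluctuations inside one well determine a polynomial everywhere.
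\end{remark}

In the proofs, $c$ denotes a constant which depends only on $m$ and may change from line to line. Since $B\ge2$, any such constant is bounded by a power $B^c$. By \eqref{eq:norm}, the operator $\LL$ and every noise field $V$ map $\Pol_k$ into $\Pol_{k+m}$, and for $F\in\Pol_k$,
\begin{equation}
  \norm{\LL F}\le2Bk^2\norm{F}\;,\qquad\norm{VF}\le Bk\norm{F}\;,\qquad\norm{\Gamma(F,F)}\le Bk^2\norm{F}^2\;.\label{eq:ops}
\end{equation}

\subsection{The rank condition}
This subsection is deterministic, and Assumptions~\ref{ass:sparse} and~\ref{ass:bracket} are in force. We call a probability measure $\nu$ on $K$ \emph{$(\delta,D_0)$-stationary} if $\abs{\nu(\LL\phi)}\le\delta$ for all $\phi\in\Mon_{D_0}$. Given $\nu$ and $\delta\in(0,1]$, we call a polynomial $F$ \emph{$k$-small} if
\begin{equation*}
  F\in\Pol_k\;,\qquad\norm{F}\le B^k\;,\qquad\nu(F^2)\le B^k\delta^{1/k}\;.
\end{equation*}
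This property becomes weaker as $k$ increases. The first lemma says that smallness passes to derivatives, even though $\nu$ may be a finite sum of point masses.

\begin{lemma}
\label{lem:small}
For every $k\ge1$ there is a $k'\ge k$, depending only on $k$ and $m$, with the following property. If $\nu$ is $(\delta,k')$-stationary and $F$ is $k$-small, then $\partial_iF$ is $k'$-small for every $i$.
\end{lemma}

\begin{proof}
The integers $k_1,k_2,k_3$ below depend only on $k$ and $m$. Whenever the degree of $FH$ is at most $k'$, the product rule \eqref{eq:product} gives
\begin{equation}
  \bigl\lvert\nu(F\LL H)+\nu(H\LL F)+2\nu(\Gamma(F,H))\bigr\rvert\le\delta\norm{F}\,\norm{H}\;.\label{eq:parts}
\end{equation}
Taking $H=F$ and using \eqref{eq:norm} and \eqref{eq:ops}, we obtain
\begin{equation}
  \nu(\Gamma(F,F))\le\tfrac12\delta\norm{F}^2+\nu(F^2)^{1/2}\norm{\LL F}\le B^{k_1}\delta^{1/(2k)}\;.\label{eq:gamma}
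\end{equation}
For a noise field $V$ we have $(VF)^2\le B\,\Gamma(F,F)$ on $K$, so \eqref{eq:gamma} controls $\nu((VF)^2)$. Next take $H=\LL F$ in \eqref{eq:parts}. Since $a\ge0$, the Cauchy--Schwarz inequality applies to $\nu(\Gamma(\cdot,\cdot))$, and
\begin{align*}
  \nu\bigl((\LL F)^2\bigr)&\le\delta\norm{F}\,\norm{\LL F}+\nu(F^2)^{1/2}\norm{\LL^2F}
  +2\nu(\Gamma(F,F))^{1/2}\norm{\Gamma(\LL F,\LL F)}^{1/2}\\
  &\le B^{k_2}\delta^{1/(4k)}\;.
\end{align*}
Together with \eqref{eq:ops}, these estimates show that $VF$ and $\LL F$ are small, with an index that depends only on $k$ and $m$. Repeating the step at most $m$ times, we find that $\mathcal{W}F$ is $k_3$-small for every word $\mathcal{W}$. Assumption~\ref{ass:bracket} and Minkowski's inequality yield
\begin{equation*}
  \nu\bigl((\partial_iF)^2\bigr)\le B^{k_3+2}\delta^{1/k_3}\;.
\end{equation*}
Moreover $\partial_iF\in\Pol_k$ and $\norm{\partial_iF}\le kB^k$. The products to which \eqref{eq:parts} was applied have degrees bounded in terms of $k$ and $m$. A sufficiently large $k'$ therefore meets all requirements.
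\end{proof}

One cannot hope for $\nu(F^2)\ge\kappa\norm{F}^2$ on all of $\Pol_n$ with $\kappa$ independent of $d$. For the uniform measure on the torus, $F=d^{-1}\sum_i\cos x_i$ is a counterexample. The next result shows that such a polynomial must spread its weighted norm over many terms. For $S\subset\Mon_n$, let $F_S$ be the sum of the terms of $F$ whose monomials lie in $S$.

\begin{proposition}
\label{prop:rank}
There are constants $D_0\ge n$ and $c_0$, depending only on $m$, such that the following holds with $\kappa=B^{-c_0}$. If $\nu$ is $(\kappa,D_0)$-stationary, $F\in\Pol_n$, and $S\subset\Mon_n$ has at most $24B$ elements, then
\begin{equation*}
  \nu(F^2)\ge\kappa\norm{F}_*^2\qquad\text{or}\qquad\norm{F_S}_*\le\tfrac13\norm{F}_*\;.
\end{equation*}
\end{proposition}

\begin{proof}
We may assume that $F=\sum c_\psi\psi$ satisfies $\norm{F}_*=1$ and $\nu(F^2)<\kappa$. Then $F$ is $n$-small for $\delta=\kappa$. Applying Lemma~\ref{lem:small} $2n^2$ times gives an integer $k$, which depends on $m$ but not on $c_0$, such that with $D_0=k$ all partial derivatives of $F$ of order at most $2n^2$ are $k$-small.

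The coefficients of a polynomial $p$ of degree at most $n$ in one variable can be read off from its derivatives at any point $x$. On the line, the coefficient of $(x/R)^j$ equals
\begin{equation*}
  \frac{R^j}{j!}\sum_{l=0}^{n-j}\frac{(-x)^l}{l!}\,p^{(j+l)}(x)\;.
\end{equation*}
On the circle, the coefficient of $e^{\mathrm{i}jx}$ equals
\begin{equation*}
  e^{-\mathrm{i}jx}\prod_{\abs{l}\le n,\ l\ne j}\frac{\partial_x-\mathrm{i}l}{\mathrm{i}(j-l)}\,p(x)\;,
\end{equation*}
and real and imaginary parts give those of $\cos jx$ and $\sin jx$. In each case we have a differential operator of order at most $2n$ whose coefficients are bounded by $B^c$ on $K$.

For $\psi\in\Mon_n$, let $\mathcal{D}_\psi$ be the product of these operators over the non-constant factors of $\psi$, with $\mathcal{D}_1$ the identity. There are at most $n$ factors, and they act on different variables. Hence $\mathcal{D}_\psi F$ is a sum of at most $(2n+1)^n$ derivatives of $F$ of order at most $2n^2$, with multipliers bounded by $B^c$, and
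\begin{equation*}
  \abs{\nu(\mathcal{D}_\psi F)}\le B^c\kappa^{1/(2k)}\;.
\end{equation*}
Write $\chi\succ\psi$ if $\chi$ is the product of $\psi$ and a non-constant monomial in variables on which $\psi$ does not depend, and denote that monomial by $\chi/\psi$. By construction,
\begin{equation*}
  \mathcal{D}_\psi F=c_\psi+\sum_{\chi\succ\psi}c_\chi\,(\chi/\psi)\;,\qquad\text{so that}\qquad
  \abs{c_\psi}\le B^c\kappa^{1/(2k)}+\sum_{\chi\succ\psi}\abs{c_\chi}\;.
\end{equation*}
This is where the weights are used. If $\#\chi=j\le n$, the monomials $\psi\prec\chi$ correspond to the proper subsets of its $j$ variables. Since $w=5n$,
\begin{equation*}
  \sum_{\psi\prec\chi}w^{\#\psi}=(w+1)^j-w^j\le(e^{1/5}-1)\,w^j\le\tfrac14w^{\#\chi}\;.
\end{equation*}
Multiplying the bound for $\abs{c_\psi}$ by $w^{\#\psi}$ and summing over $S$ gives
\begin{equation*}
  \norm{F_S}_*\le24B\,w^nB^c\kappa^{1/(2k)}+\tfrac14\;.
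\end{equation*}
Here $c$ and $k$ do not depend on $c_0$. For $c_0$ large enough the right-hand side is at most $1/3$.
\end{proof}

\subsection{Sampling and quadrature errors}
We now fix $D_0$ and $\kappa$ as in Proposition~\ref{prop:rank}, and set
\begin{equation*}
  D=D_0+2m\;,\qquad\Err=\eps+h^2+\sqrt{\frac{\log(2d/\alpha)}{T}}\;,\qquad\nu=\frac1N\sum_{k=0}^{N-1}\delta_{Y_{t_k}}\;.
\end{equation*}

\begin{lemma}
\label{lem:conc}
Let Assumption~\ref{ass:sparse} hold, and let $(Y,\zeta)$ be a perturbation of size $\eps$ and order $D$. Outside an event of probability at most $\alpha$, we have on $\{\zeta\ge T\}$ that
\begin{align}
  \abs{b(\psi,\phi)-A(\psi,\LL\phi)}&\le B^c\,\Err/\tau\;,\label{eq:conc1}\\
  \abs{A(\psi,\chi)-\nu(\psi\chi)}&\le B^c(\tau+\Err)\;,\label{eq:conc2}
\end{align}
for all $\psi,\phi\in\Mon_{D_0}$ and $\chi\in\Mon_{D_0+m}$.
\end{lemma}

\begin{proof}
Fix a window, and write $t=t_k$ and $F=\LL\phi$. Let $I_k$ denote the exact average over the window. For $v\in[t,t+\tau]$ put
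\begin{equation*}
  \rho(v)=M^F_v-M^F_t+\int_t^v\bigl(M^{\LL F}_s-M^{\LL F}_t\bigr)\,ds\;,\qquad
  \xi_k=\frac{M^\phi_{t+\tau}-M^\phi_t}{\tau}+(I_k-Q_k)[\rho]\;.
\end{equation*}
The variable $\xi_k$ is defined on the whole probability space and is $\FF_{t_{k+1}}$-measurable. The polynomials $\phi$, $F$, and $\LL F$ have degree at most $D$. Hence \eqref{eq:size} and \eqref{eq:ops} give
\begin{equation*}
  \abs{\xi_k}\le B^c/\tau\;,\qquad\abs{\E(\xi_k\,\vert\,\FF_{t_k})}\le B^c\eps/\tau\;.
\end{equation*}
The same bounds hold for $\psi(Y_{t_k\wedge\zeta})\xi_k$. By the Azuma--Hoeffding inequality, with probability at least $1-\alpha'$,
\begin{equation}
  \Bigl\lvert\frac1N\sum_{k=0}^{N-1}\psi(Y_{t_k\wedge\zeta})\,\xi_k\Bigr\rvert\le\frac{B^c}{\tau}\biggl(\eps+\sqrt{\frac{\log(2/\alpha')}{N}}\biggr)\;.\label{eq:azuma}
\end{equation}
On $\{\zeta\ge T\}$, the definitions of $M^F$ and $M^{\LL F}$ give $F(Y_v)=q(v)+\rho(v)$ with
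\begin{equation*}
  q(v)=F(Y_t)+(v-t)\LL F(Y_t)+\int_t^v\!\int_t^s\LL^2F(Y_u)\,du\,ds\;.
\end{equation*}
Therefore
\begin{equation*}
  \frac{\phi(Y_{t+\tau})-\phi(Y_t)}{\tau}-Q_k[F(Y)]=\xi_k+(I_k-Q_k)[q]\;.
\end{equation*}
The derivative of $q$ is Lipschitz with constant $\norm{\LL^2F}\le B^c$, so the last term is at most $B^ch^2$ in modulus.

For \eqref{eq:conc2}, put $\xi'_k=Q_k[M^\chi_\cdot-M^\chi_t]$. It satisfies $\abs{\xi'_k}\le B^c$ and $\abs{\E(\xi'_k\,\vert\,\FF_{t_k})}\le\eps$, so that \eqref{eq:azuma} holds for $\xi'_k$ without the factor $1/\tau$. On $\{\zeta\ge T\}$, the difference $Q_k[\chi(Y)]-\chi(Y_t)$ equals $\xi'_k$ up to an error of at most $\tau\norm{\LL\chi}$.

There are at most $2(2d+1)^{2D}$ averages to control, so we take $\alpha'=\alpha/(2(2d+1)^{2D})$. Then $\log(2/\alpha')\le c\log(2d/\alpha)$. Since $N\ge T$, a union bound proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
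We work on $\{\zeta\ge T\}$ and outside the exceptional event of Lemma~\ref{lem:conc}. Fix a non-constant $\phi\in\Mon_2$, and put
\begin{equation*}
  F=\LL\phi\;,\qquad H=\hat\LL\phi-F\;,\qquad\abs{AH}=\max_{\psi\in\Mon_n}\abs{A(\psi,H)}\;.
\end{equation*}
By \eqref{eq:conc1}, the residual $r=\max_{\psi\in\Mon_n}\abs{A(\psi,F)-b(\psi,\phi)}$ is at most $B^c\Err/\tau$.

Suppose first that $\Err>\tau^2$. Comparing the minimiser in \eqref{eq:lp} with $F$ gives $\tau\norm{\hat\LL\phi}_*\le r+\tau\norm{F}_*$. Hence $\norm{H}_*\le r/\tau+2\norm{F}_*\le B^c\Err/\tau^2$.

Now let $\Err\le\tau^2$. For $\chi\in\Mon_{D_0}$ the sum defining $b(1,\chi)$ telescopes, so that $\abs{b(1,\chi)}\le2/T\le3\Err^2$. Taking $\psi=1$ in \eqref{eq:conc1} and \eqref{eq:conc2}, we get
\begin{equation*}
  \abs{\nu(\LL\chi)}\le\abs{\nu(\LL\chi)-A(1,\LL\chi)}+\abs{A(1,\LL\chi)-b(1,\chi)}+\abs{b(1,\chi)}\le B^c\tau\;.
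\end{equation*}
By bilinearity, \eqref{eq:conc2} also gives $\abs{A(H,H)-\nu(H^2)}\le B^c\tau\norm{H}^2$. Choose the constant in the hypothesis on $\tau$ so large that both factors $B^c\tau$ are at most $\kappa/2$, and that $\tau\le\kappa/4$. Then $\nu$ is $(\kappa,D_0)$-stationary, and
\begin{equation}
  \norm{H}_*\abs{AH}\ge A(H,H)\ge\nu(H^2)-\tfrac\kappa2\norm{H}_*^2\;.\label{eq:AH}
\end{equation}

The monomial $\phi$ depends on at most two variables. Thus $F$ is a sum of at most six products of a coefficient of $\LL$ with a multiple of a monomial in those variables. Multiplication by such a monomial turns one term into at most four. By Assumption~\ref{ass:sparse} and \eqref{eq:norm}, there is a set $S\subset\Mon_n$ with at most $24B$ elements such that $\norm{F-F_S}_*\le6w^n\eta$. The triangle inequality, applied on $S$ and on its complement, gives
\begin{equation*}
  \norm{F+H}_*\ge\norm{F}_*-2\norm{F-F_S}_*+\norm{H}_*-2\norm{H_S}_*\;.
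\end{equation*}
The residual of $F+H$ is at least $\abs{AH}-r$. As $F+H$ minimises \eqref{eq:lp}, it follows that
\begin{equation}
  \abs{AH}+\tau\bigl(\norm{H}_*-2\norm{H_S}_*\bigr)\le2r+12\tau w^n\eta\;.\label{eq:basic}
\end{equation}
We apply Proposition~\ref{prop:rank} to $H$. If $\norm{H_S}_*\le\norm{H}_*/3$, then the left-hand side of \eqref{eq:basic} is at least $\tau\norm{H}_*/3$. Otherwise $\nu(H^2)\ge\kappa\norm{H}_*^2$, and \eqref{eq:AH} gives $\abs{AH}\ge\kappa\norm{H}_*/2\ge2\tau\norm{H}_*$. The left-hand side of \eqref{eq:basic} is then at least $\tau\norm{H}_*$.

In all cases we have obtained
\begin{equation*}
  \norm{\hat\LL\phi-\LL\phi}\le\norm{H}_*\le B^c\,\Err/\tau^2+36w^n\eta\;,
\end{equation*}
simultaneously for all $\phi\in\Mon_2$. By \eqref{eq:norm}, the formulas \eqref{eq:recover} enlarge this error by a factor of at most $6R^2$. Since $R\le B$, this proves \eqref{eq:main}.\qed

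\subsection{Optimality}
The perturbation and sampling terms in \eqref{eq:main} are unavoidable, even with a continuous record and a known diffusion matrix.

\begin{proposition}
\label{prop:lower}
Let the state space be $\TT^d$ with $d\ge16$, and let $m,D\ge1$ and $B\ge2$. For every estimator based on $(Y_t)_{t\le T}$ there are a model satisfying Assumptions~\ref{ass:sparse} and~\ref{ass:bracket}, with $a=I$ and $\eta=0$, and a perturbation of it of size $\eps$ and order $D$, with $\zeta=\infty$, such that with probability at least $1/2$,
\begin{equation*}
  \norm{\hat f_1-f_1}\ge\min\biggl\{\frac12,\ \max\Bigl(\frac{\eps}{2D},\sqrt{\frac{\log d}{T}}\Bigr)\biggr\}\;.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\LL_0=\sum_i\partial_i^2$ and $\LL_j=\LL_0+\beta\cos(x_j)\partial_1$ for $1\le j\le d$, where $0\le\beta\le1$. All processes start at the origin. By Girsanov's theorem, the relative entropy of model $j$ with respect to model $0$ on $[0,T]$ is at most $\beta^2T/4$. For $\beta=\min(1,\sqrt{\log(d)/T})$, Fano's inequality \cite{Ts} shows that every test between the $d$ models errs under one of them with probability at least
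\begin{equation*}
  1-\frac{\beta^2T/4+\log2}{\log d}\ge\frac12\;.
\end{equation*}
Their first drift components are $2\beta$ apart, so under that model the error is at least $\beta$ with probability at least $1/2$.

Next let $\beta=\min(1,\eps/D)$. Then $\norm{(\LL_1-\LL_0)\phi}\le\eps$ for $\phi\in\Mon_D$, so the diffusion generated by $\LL_0$ is a perturbation of size $\eps$ of both $\LL_0$ and $\LL_1$. For one of the two, the error is at least $\beta/2$ with probability at least $1/2$.
\end{proof}

\begin{remark}
H\"ormander's condition without a bound on the bracket length is not enough for \eqref{eq:main}; see \cite{TP} for a related effect in linear systems. Consider $dx_1=\sqrt2\,dW$ and $dx_{i+1}=\sin x_i\,dt$ on $\TT^d$, started at zero. By induction $\abs{x_{i+1}(t)}\le t^i/i!$, so that $\abs{x_{d-1}}\le2^{2-d}$ up to time $T=(d-2)/(2e)$. With $\zeta=T$, this process is also a perturbation of size $2^{2-d}D$ of the model in which the last coupling is doubled. A time proportional to $d$ is therefore needed.
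\end{remark}

\section{Application: Data-Driven Coarse-Graining of Multiscale Networks}
\label{sec:appl}

To apply Theorem~\ref{thm:main} to a multiscale system, one has to check \eqref{eq:size} uniformly in the dimension. We do this for network versions of the two classes of examples in \cite{K}, using perturbed test functions \cite{EK}. In this section $\eps\in(0,1]$ is the scale parameter, and filtrations satisfy the usual conditions.

\subsection{Networks driven by coloured noise}
Consider
\begin{equation*}
  dY=\Bigl(V_0(Y)+\frac1\eps\sum_{j=1}^rZ_jV_j(Y)\Bigr)dt\;,\qquad
  dZ_j=-\frac{1}{\eps^2}Z_j\,dt+\frac{\sqrt2}{\eps}\,dW_j\;,
\end{equation*}
with independent Brownian motions $W_j$ and $Y_0\in K$. Only $Y$ is observed. Assume that the components $V_{j,i}$ belong to $\Pol_m$ and that $\sum_{j=0}^r\norm{V_{j,i}}\le B$ for every $i$.

\begin{proposition}
\label{prop:ou}
Let $z_*\ge1$, and let $\zeta$ be the first time at which $Y$ leaves $K$ or $\max_j\abs{Z_j}\ge z_*$. For every $D$, the pair $(Y,\zeta)$ is a perturbation of $\LL=V_0+\sum_{j\ge1}V_j^2$ of order $D$ and size $CB^3z_*^3\eps$, where $C$ depends only on $m$ and $D$.
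\end{proposition}

\begin{proof}
The generator of $(Y,Z)$ is $\mathcal{G}=\eps^{-2}\mathcal{G}_0+\eps^{-1}\sum_jz_jV_j+V_0$, with $\mathcal{G}_0=\sum_j(\partial_{z_j}^2-z_j\partial_{z_j})$. For $\phi\in\Mon_D$ put
\begin{equation*}
  \phi_1=\sum_{j\ge1}z_jV_j\phi\;,\qquad\phi_2=\frac12\sum_{j,k\ge1}(z_jz_k-\delta_{jk})V_kV_j\phi\;.
\end{equation*}
Then $\mathcal{G}_0\phi_1=-\phi_1$ and $\mathcal{G}_0\phi_2=-2\phi_2$, so that
\begin{equation*}
  \mathcal{G}(\phi+\eps\phi_1+\eps^2\phi_2)=\LL\phi+\eps\Bigl(V_0\phi_1+\sum_{j\ge1}z_jV_j\phi_2\Bigr)+\eps^2V_0\phi_2\;.
\end{equation*}
By \eqref{eq:norm} we have $\sum_j\norm{V_jF}\le Bk\norm{F}$ for $F\in\Pol_k$. Hence the corrections to $\phi$ and to $\LL\phi$ are bounded by $CB^3z_*^3\eps$ on $K\times[-z_*,z_*]^r$. Dynkin's formula for the stopped process gives \eqref{eq:size}.
\end{proof}

As an example, take a network of rotors with inertia,
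\begin{equation*}
  dq_i=p_i\,dt\;,\qquad dp_i=\Bigl(F_i(q)-\gamma_ip_i+\frac{\sigma_i}{\eps}Z_i\Bigr)dt\;,\qquad q_i\in\TT\;.
\end{equation*}
Let the $F_i$ be trigonometric polynomials of bounded degree and norm, with boundedly many terms. Let $\gamma_i$ and $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$, and let $p_i(0)$ and $Z_i(0)$ be bounded. The effective model is that of Remark~\ref{rem:examples}(b). For $T\ge2$ put $\ell=\log(dT/(\eps\alpha))$. The process $p_i+\eps\sigma_iZ_i$ solves an Ornstein--Uhlenbeck equation with the additional force $F_i+\eps\gamma_i\sigma_iZ_i$. Gaussian tail bounds and a union bound therefore give $\PP(\zeta<T)\le\alpha$ for $z_*$ and $R$ of order $\sqrt\ell$. We may then take $B$ of order $\sqrt\ell$ and $\tau$ of order $B^{-c}$. By Theorem~\ref{thm:main}, all forces, frictions, and noise intensities $\sigma_i^2$ are recovered with probability at least $1-2\alpha$ up to the error $C\ell^{c'}(\eps+h^2+T^{-1/2})$, where $C$ and $c'$ do not depend on the size of the network.

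\subsection{Interacting particles in two-scale potentials}
On $\TT^d$, with $1/\eps\in\N$, consider
\begin{equation}
  dY_i=\Bigl(F_i(Y)-\frac1\eps p_i'(Y_i/\eps)\Bigr)dt+\sqrt{2\sigma}\,dW_i\;.\label{eq:twoscale}
\end{equation}
Here $F_i\in\Pol_m$ has norm at most $B$, and the $p_i$ are smooth $2\pi$-periodic functions with $\abs{p_i}\le P$. The force $F$ need not be a gradient. Write $\langle\cdot\rangle$ for the mean over a period, and let
\begin{equation*}
  r_i=\langle e^{p_i/\sigma}\rangle^{-1}\langle e^{-p_i/\sigma}\rangle^{-1}\in[e^{-2P/\sigma},1]\;.
\end{equation*}

\begin{proposition}
\label{prop:twoscale}
For every $D$ and every initial condition, the solution of \eqref{eq:twoscale}, with $\zeta=\infty$, is a perturbation of $\LL=\sum_ir_i(F_i\partial_i+\sigma\partial_i^2)$ of order $D$ and size $C\eps$. The constant $C$ depends only on $m$, $D$, $B$, $\sigma$, and $P$.
\end{proposition}

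\begin{proof}
All implied constants below depend only on these quantities. Let $g_i=e^{p_i/\sigma}/\langle e^{p_i/\sigma}\rangle$ and $\chi_i(y)=\int_0^y(g_i-1)$, and put $U_i=Y_i+\eps\chi_i(Y_i/\eps)$. Since $\sigma g_i'=p_i'g_i$, It\^o's formula gives
\begin{equation*}
  dU_i=g_i(Y_i/\eps)\bigl(F_i(Y)\,dt+\sqrt{2\sigma}\,dW_i\bigr)\;.
\end{equation*}
Let $H$ be a polynomial of bounded degree and norm. By \eqref{eq:norm}, the process $H(U)$ has bounded drift, and $H(U)-H(Y)=\mathcal{O}(\eps)$. For $\phi\in\Mon_D$ the drift of $\phi(U)$ is therefore
\begin{equation*}
  \LL\phi(Y)+\sum_i\Bigl((g_i-r_i)(Y_i/\eps)\,(F_i\partial_i\phi)(U)+\sigma(g_i^2-r_i)(Y_i/\eps)\,(\partial_i^2\phi)(U)\Bigr)+\mathcal{O}(\eps)\;.
\end{equation*}
The sum consists of at most $2D$ terms of the form $s(Y_i/\eps)H(U)$. In each of them $\langle se^{-p_i/\sigma}\rangle=0$, by the definition of $r_i$. Thus the equation $\sigma u''-p_i'u'=s$, which is the same as $\sigma(e^{-p_i/\sigma}u')'=se^{-p_i/\sigma}$, has a periodic solution with $u$ and $u'$ of order one. We have
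\begin{equation*}
  d\bigl(\eps^2u(Y_i/\eps)\bigr)=\bigl(s(Y_i/\eps)+\eps u'(Y_i/\eps)F_i(Y)\bigr)dt+\eps\sqrt{2\sigma}\,u'(Y_i/\eps)\,dW_i\;.
\end{equation*}
Consequently $\eps^2u(Y_i/\eps)H(U)$ has drift $s(Y_i/\eps)H(U)+\mathcal{O}(\eps)$. Subtracting these products from $\phi(U)$ yields a process equal to $\phi(Y)+\mathcal{O}(\eps)$ whose drift is $\LL\phi(Y)+\mathcal{O}(\eps)$. This implies \eqref{eq:size}.
\end{proof}

The effective model is uniformly elliptic. If each $F_i$ has at most $B$ terms, then Theorem~\ref{thm:main} applies after enlarging $B$ in terms of $\sigma$ and $P$. The effective drifts $r_iF_i$ and diffusivities $\sigma r_i$ are recovered with the error \eqref{eq:intro:rate}, for any number of particles and any initial condition. No relation between $\eps$ and $d$ is required, and the potentials $p_i$ need not be known.

\section{Conclusion}
\label{sec:conclusion}

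Stable inference from one weakly perturbed trajectory does not require mixing. For compact families of elliptic models and the perturbations of Definition~\ref{def:uniform}, the exact requirement is recurrence of the effective models. For sparse polynomial models that satisfy a uniform bracket condition and are observed in a fixed box, the rank condition is a consequence of approximate stationarity. The resulting error bound is optimal in the size of the perturbation, the length of the record, and the dimension.

Several questions remain. The exponent $c$ produced by our proof grows very quickly with $m$, because every application of $\LL$ or of a noise field costs a root. Theorem~\ref{thm:main} therefore describes how the error scales and does not give a practical value of $\tau$, and we have not tested the procedure numerically. It would be useful to know the best exponent. For unbounded coordinates, the dependence on $R$ introduces logarithmic factors, which might be avoided by using empirical moments in place of a box. We do not claim that the term $h^2$ is optimal. Finally, Theorem~\ref{thm:rec} does not extend as it stands to degenerate noise, since a deterministic trajectory can reveal parameters stably in finite time. An exact criterion in that case is open.

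\begin{thebibliography}{99}

\bibitem{AGPSZ} A.~Abdulle, G.~Garegnani, G.~A. Pavliotis, A.~M. Stuart, and A.~Zanoni, \emph{Drift estimation of multiscale diffusions based on filtered data}, Found. Comput. Math. 23 (2023).

\bibitem{APZ} A.~Abdulle, G.~A. Pavliotis, and A.~Zanoni, \emph{Eigenfunction martingale estimating functions and filtered data for drift estimation of discretely observed multiscale diffusions}, Stat. Comput. 32 (2022).

\bibitem{BP} F.~M. Bandi and P.~C.~B. Phillips, \emph{Fully nonparametric estimation of scalar diffusion models}, Econometrica 71 (2003).

\bibitem{BIM} J.~Bento, M.~Ibrahimi, and A.~Montanari, \emph{Learning networks of stochastic differential equations}, NIPS 2010.

\bibitem{BHKZ} J.~I. Borodavka, M.~Hirsch, S.~Krumscheid, and A.~Zanoni, \emph{Nonparametric estimation of homogenized invariant measures from multiscale data via Hermite expansion}, arXiv:2510.25521.

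\bibitem{BKP} J.~I. Borodavka, S.~Krumscheid, and G.~A. Pavliotis, \emph{A minimum distance estimator approach for misspecified ergodic processes}, arXiv:2506.12432.

\bibitem{BGS} G.~Bresler, D.~Gamarnik, and D.~Shah, \emph{Learning graphical models from the Glauber dynamics}, IEEE Trans. Inform. Theory 64 (2018).

\bibitem{CT} E.~Cand\`es and T.~Tao, \emph{The Dantzig selector: statistical estimation when $p$ is much larger than $n$}, Ann. Statist. 35 (2007).

\bibitem{CMP} G.~Cio{\l}ek, D.~Marushkevych, and M.~Podolskij, \emph{On Lasso estimator for the drift function in diffusion models}, Bernoulli 31 (2025).

\bibitem{EH} R.~A. Eshwar and G.~V. Honnavar, \emph{Weak-form recovery of stochastic generators}, arXiv:2603.20904.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

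\bibitem{GM} S.~Ga\"iffas and G.~Matulewicz, \emph{Sparse inference of the drift of a high-dimensional Ornstein--Uhlenbeck process}, J. Multivariate Anal. 169 (2019).

\bibitem{GaMo} J.~Gaitonde and E.~Mossel, \emph{A unified approach to learning Ising models: beyond independence and bounded width}, STOC 2024.

\bibitem{GT} E.~Gautier and A.~B. Tsybakov, \emph{High-dimensional instrumental variables regression and confidence sets}, arXiv:1105.2454v1.

\bibitem{JLMV} A.~Jayakumar, A.~Y. Lokhov, S.~Misra, and M.~Vuffray, \emph{Discrete distributions are learnable from metastable samples}, preprint, 2024.

\bibitem{KKP} S.~Kalliadasis, S.~Krumscheid, and G.~A. Pavliotis, \emph{A new framework for extracting coarse-grained models from time series with multiscale structure}, J. Comput. Phys. 296 (2015).

\bibitem{KM} A.~Klivans and R.~Meka, \emph{Learning graphical models using multiplicative weights}, FOCS 2017.

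\bibitem{K} S.~Krumscheid, \emph{Perturbation-based inference for diffusion processes: obtaining effective models from multiscale data}, Math. Models Methods Appl. Sci. 28 (2018); arXiv:1409.4685.

\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu, \emph{Locally stationary distributions: a framework for analyzing slow-mixing Markov chains}, FOCS 2024.

\bibitem{LL} E.~L\"ocherbach and D.~Loukianova, \emph{On Nummelin splitting for continuous time Harris recurrent Markov processes and application to kernel estimation for multi-dimensional diffusions}, Stochastic Process. Appl. 118 (2008).

\bibitem{MGDL} N.~Musavi, Z.~Guo, G.~Dullerud, and Y.~Li, \emph{Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees}, NeurIPS 2024.

\bibitem{N} J.~Norris, \emph{Simplified Malliavin calculus}, S\'eminaire de Probabilit\'es XX, Lecture Notes in Math. 1204, Springer, 1986.

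\bibitem{PPS} A.~Papavasiliou, G.~A. Pavliotis, and A.~M. Stuart, \emph{Maximum likelihood drift estimation for multiscale diffusions}, Stochastic Process. Appl. 119 (2009).

\bibitem{PS} G.~A. Pavliotis and A.~M. Stuart, \emph{Parameter estimation for multiscale diffusions}, J. Stat. Phys. 127 (2007).

\bibitem{Pi} R.~G. Pinsky, \emph{Positive Harmonic Functions and Diffusion}, Cambridge University Press, 1995.

\bibitem{RBD} H.~Ruzayqat, D.~M. Bortz, and V.~Duki\'c, \emph{WAIVE-SDE: weak-form asymptotically-unbiased instrumental-variable estimation for SDEs}, arXiv:2611.23951.

\bibitem{STW} H.~Schaeffer, G.~Tran, and R.~Ward, \emph{Extracting sparse high-dimensional dynamics from limited data}, SIAM J. Appl. Math. 78 (2018).

\bibitem{SMTJR} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, \emph{Learning without mixing: towards a sharp analysis of linear system identification}, COLT 2018.

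\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{TP} A.~Tsiamis and G.~J. Pappas, \emph{Linear systems can be hard to learn}, IEEE CDC 2021.

\bibitem{Ts} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}

\end{document}
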